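\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\GReg}{\operatorname{G-Regret}^F_T}
\newcommand{\DReg}{\operatorname{D-Regret}^F_T}
\newcommand{\zin}{z_{\rm in}}

\begin{document}

\title{Minimax Forgetting-Factor Regret for Nonsmooth Online Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to one logarithmic factor, the dimension-free minimax forgetting-factor regret of online zero-sum games with Lipschitz convex-concave payoffs on compact convex sets. No smoothness, strong convexity or interior equilibrium is assumed. The feedback is one exact subgradient at the pair that is played. Suppose that the normalized payoff changes by at most a known amount $\delta$ per round. Let $\rho$ be the forgetting factor and $H=1/(1-\rho)$. After an initial transient, the minimax regret is of order $H\max\{(\delta/H)^{1/4},\delta^{2/7}\}$, both for the duality gap and for the saddle gap against the least favorable Nash equilibrium. Thus the best gap that can be guaranteed in every round has exponent $1/4$, and a longer memory lowers the regret per round until $H=\delta^{-1/7}$. The upper bound is attained by a deterministic uncoupled algorithm that mixes logarithmically many exponentially weighted averages. The lower bound holds in sufficiently high dimension, even for randomized and centralized algorithms. Without discounting, and with a known budget $1\le V\le T$ on the total payoff variation, the dimension-free minimax cumulative gap is $\Theta(T^{5/7}V^{2/7})$. This is polynomially larger in $T/V$ than the $O(T^{2/3}V^{1/3})$ regret available in convex minimization.
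\end{abstract}

\begin{IEEEkeywords}
Online zero-sum games, forgetting-factor regret, Nash equilibrium tracking, duality gap, minimax lower bounds.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{Z}{ero-sum} games model decisions taken against an opponent or against worst-case uncertainty. One player minimizes a payoff $f(x,y)$ over $x\in\X$, and the other maximizes it over $y\in\Y$. If $f$ is Lipschitz and convex-concave, the average of $t$ steps of subgradient descent-ascent has duality gap $O(t^{-1/2})$ in any dimension \cite{nedic}. The iterates themselves need not be near a Nash equilibrium (NE). This is harmless in offline computation. It matters in an online game, where the payoff $f_t$ changes with time and every query is a strategy pair that is actually played.

Several criteria have been studied for online games. Cardoso, Wang and Xu \cite{cardoso} compare the total payoff with the value of the summed game. Zhang, Zhao, Luo and Zhou \cite{zhang} bound the cumulative duality gap of time-varying matrix games, and \cite{anagnostides} analyzes optimistic dynamics in time-varying games. Gaps against comparator sequences of bounded path length are treated in \cite{meng}. Tracking bounds under strong monotonicity, contractivity or a Polyak--{\L}ojasiewicz condition appear in \cite{duvocelle,hadiji,vyas}. For convex minimization with total variation $V$ of the costs, Besbes, Gur and Zeevi \cite{besbes} obtain dynamic regret $O(T^{2/3}V^{1/3})$.

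Uniform sums can conceal large errors in individual rounds. Building on \cite{liu2024}, Liu, Yan, Mei and Zhao \cite{source} therefore discount past gaps and study
\begin{align}
\GReg=\sum_{t=1}^T\rho^{T-t}\big(f_t(x_t,y_t^*)-f_t(x_t^*,y_t)\big),\label{eq:intro}
\end{align}
where $(x_t^*,y_t^*)$ is an NE of $f_t$. They prove upper bounds for three algorithms when the payoffs are smooth and strongly convex-concave and the equilibria are interior. They leave the weakening of strong convexity-concavity for future work, and they give no lower bound. The following example shows the first obstacle in the general case.

{\em Example:} Let $f_t(x,y)=xy$ on $[-1,1]^2$ for all $t$. The duality gap is $|x|+|y|$. A descent-ascent step increases the Euclidean norm, and the projection either does nothing or returns a point of norm at least one. From the starting point $(1,0)$, every iterate therefore has gap at least one. The averaged iterate is good, but playing it does not supply the gradient that the next step needs. Also, \eqref{eq:intro} vanishes identically here. For this reason we prove upper bounds for the duality gap, which is larger, and lower bounds for the gap in \eqref{eq:intro}.

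We ask two questions about Lipschitz convex-concave games:
\begin{itemize}
\item[(i)] how small the forgetting-factor regret can be made when the payoff changes by at most $\delta$ per round, and
\item[(ii)] how the answer changes as $\rho$ moves from $0$, where every round must be good, toward $1$, where only averages matter.
\end{itemize}
With the Lipschitz constant and the diameter normalized to one, the answer is governed by
\begin{align}
H\triangleq\frac1{1-\rho},\qquad
\psi\triangleq\max\Big\{\Big(\frac{\delta}{H}\Big)^{1/4},\ \delta^{2/7}\Big\}.\label{eq:psi}
\end{align}
We prove three results, all for exact subgradient feedback.
\begin{itemize}
\item Given $\delta$ and $\rho$, a deterministic uncoupled algorithm has regret $O(H\psi\log(1/\delta))$, plus a transient that decays geometrically after round $1/\delta$ (Theorem~\ref{thm:upper}). When it is tuned for $\rho=0$, every pair played from round $1/\delta$ on has duality gap $O(\delta^{1/4}\log(1/\delta))$.
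\item Given a budget $1\le V\le T$ on the total variation, which may be spent at arbitrary times, a second algorithm has cumulative duality gap $O(T^{5/7}V^{2/7})$ (Theorem~\ref{thm:budget}).
\item In sufficiently high dimension, no algorithm can keep the regret below a constant multiple of $H\psi$, however long it is allowed to warm up. Likewise, the cumulative gap is $\Omega(T^{5/7}V^{2/7})$ (Theorem~\ref{thm:lower}). When the NE is not unique, \eqref{eq:intro} is evaluated at the least favorable one. The statements about the duality gap need no such convention.
\end{itemize}
To our knowledge, these are the first matching bounds on the gap of the played strategies in drifting nonsmooth convex-concave games.

The closest work on played iterates concerns a fixed game. In smooth problems, the last extragradient iterate is slower than the average \cite{golowich}. With noisy gradients, anchoring at the initial point gives an anytime rate $O(t^{-1/4})$ \cite{kim}. Our first algorithm anchors at all time scales at once. It is a Mann iteration \cite{mann}, and its several anchors resemble recursive regularization \cite{allenzhu,chenluo}. We compare its iterates by transporting their averaging weights, an idea from \cite{bravo1,bravo2}. The propagation of a concave modulus of continuity under an inverse-square kernel is borrowed from \cite{knv}, where it is done in space for a partial differential equation. The lower bound combines the max-function of Nemirovski and Yudin \cite{ny}, a bilinear chain as in \cite{ouyang}, and random rotations as in \cite{woodworth,carmon}. Its new feature is that the information released in a round is proportional to the gap incurred in that round.

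Section~II states the model, Section~III gives the two algorithms, Section~IV gives the lower bounds, and Section~V concludes. All proofs are in the appendices.

{\em Notation.} Norms are Euclidean, and $\mathcal P_\Z$ is the projection onto $\Z$. The positive and negative parts of a vector $x$ are $x_+$ and $x_-$. We use $0^0=1$. Symbols introduced in an appendix are local to it.

\section{Problem Formulation}

Let $\Z=\X\times\Y$. In round $t=1,2,\ldots$ the players choose $z_t=(x_t,y_t)\in\Z$. They then observe $g_t=(g_t^x,g_t^y)$, where $g_t^x$ is a subgradient of $f_t(\cdot,y_t)$ at $x_t$ and $g_t^y$ is a subgradient of $-f_t(x_t,\cdot)$ at $y_t$. They cannot query any other point. An algorithm is \emph{uncoupled} if each player uses only its own subgradients, together with a common clock and common parameters.

\begin{assumption}\label{ass:basic}
The sets $\X$ and $\Y$ are nonempty, compact and convex, and $\Z$ has diameter at most $D$. Every $f_t$ is convex-concave and $G$-Lipschitz on $\Z$, and $\|g_t\|\le G$.
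\end{assumption}

Under Assumption~\ref{ass:basic}, the set $\Z_t^*$ of NEs of $f_t$ is nonempty and compact. For $z=(x,y)$ and $v=(v^x,v^y)$ in $\Z$, put
\begin{align*}
\Delta_t(z,v)\triangleq f_t(x,v^y)-f_t(v^x,y).
\end{align*}

\begin{definition}[Gaps and regrets]
The saddle gap and the duality gap of $z$ are
\begin{align*}
S_t(z)\triangleq\max_{v\in\Z_t^*}\Delta_t(z,v),\qquad
\Gap_t(z)\triangleq\max_{v\in\Z}\Delta_t(z,v).
\end{align*}
For $\rho\in[0,1)$, the corresponding forgetting-factor regrets are
\begin{align*}
\GReg\triangleq\sum_{t=1}^T\rho^{T-t}S_t(z_t),\qquad
\DReg\triangleq\sum_{t=1}^T\rho^{T-t}\Gap_t(z_t).
\end{align*}
\end{definition}

If each NE is unique, $\GReg$ is the regret of \cite{source}. In general $0\le S_t\le\Gap_t$, so $\GReg\le\DReg$.

As in \cite{source}, payoff variation is measured by $F_t^{\sup}\triangleq\sup_{\Z}|f_t-f_{t-1}|$, with $F_1^{\sup}=0$. Each result uses one of the next two assumptions. Neither restricts the movement of the equilibria directly.

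\begin{assumption}\label{ass:drift}
For a known $\delta\in(0,1/2]$, we have $F_t^{\sup}\le\delta GD$ for all $t$.
\end{assumption}

\begin{assumption}\label{ass:budget}
For a known horizon $T\ge2$ and a known $V\in[1,T]$, we have $\sum_{t=1}^TF_t^{\sup}\le VGD$.
\end{assumption}

The upper bounds use only the following properties of the payoffs.

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{ass:basic}, the following hold on $\Z$.
\begin{enumerate}
\item $\Delta_t(z,v)=-\Delta_t(v,z)$ and $|\Delta_t(z,v)|\le GD$.
\item $\Delta_t(\cdot,v)$ and $\Gap_t$ are convex and $\sqrt2G$-Lipschitz.
\item $\Delta_t(z_t,v)\le\langle g_t,z_t-v\rangle$.
\item $|\Delta_t-\Delta_{t-1}|$ and $|\Gap_t-\Gap_{t-1}|$ are at most $2F_t^{\sup}$.
\end{enumerate}
\end{lemma}
{\quad\it Proof:} See Appendix~\ref{app:basic}.

\section{First-Order Online Algorithms}

\subsection{Descent-Ascent with a Ladder of Forgetting Factors}

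Algorithm~\ref{alg:ladder} keeps exponentially weighted averages with forgetting factors $1-2^{-j}$, $j=0,\ldots,J$. Once every $m$ rounds it plays a mixture of them and takes a subgradient step. We call such a round a \emph{probe}. In the other rounds it plays one of the slow averages. Its parameters are
\begin{equation}\label{eq:param}
\begin{gathered}
m=\big\lfloor\min\{H,\delta^{-1/7}\}\big\rfloor,\qquad
\varepsilon=(\delta/m)^{1/4},\qquad
J=\lceil\log_2(2m/\delta)\rceil,\\
\eta=Jm^2\varepsilon^2D/G,\qquad j^*=\lceil\log_2\varepsilon^{-2}\rceil,\\
\pi_j=2^{-j-1}\quad(0\le j<J),\qquad \pi_J=2^{-J}.
\end{gathered}
\end{equation}
Note that $J=O(\log(1/\delta))$, $j^*\le J$ and $\sum_j\pi_j=1$. Every operation acts separately on the two players' variables, so the algorithm is uncoupled.

\begin{algorithm}[htbp]
\caption{Descent-Ascent with a Ladder of Forgetting Factors}\label{alg:ladder}
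\begin{algorithmic}[1]
\STATE {\bf Initialization:} a point $\zin\in\Z$, the parameters \eqref{eq:param}, and $\bar u_0^j=\zin$ for $0\le j\le J$.
\FOR{$k=1,2,\ldots$}
\STATE probe: in round $t_k=(k-1)m+1$, play $w_k=\sum_{j=0}^J\pi_j\bar u_{k-1}^j$ and observe $g_{t_k}$.
\STATE descent-ascent: $u_k=\mathcal P_\Z\big(w_k-\eta\min\{1,km\delta\}\,g_{t_k}\big)$.
\STATE averaging: $\bar u_k^j=(1-2^{-j})\bar u_{k-1}^j+2^{-j}u_k$ for $0\le j\le J$.
\STATE play $\bar u_k^{j^*}$ in the next $m-1$ rounds.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:basic} and~\ref{ass:drift} hold, and let $\rho\in[0,1)$. For every $t\ge1/\delta$, Algorithm~\ref{alg:ladder} satisfies
\begin{align}
\Gap_t(z_t)\le
\begin{cases}
120\,GDJm\varepsilon,&\text{if $t$ is a probe},\\
37\,GDJ\varepsilon,&\text{otherwise}.
\end{cases}\label{eq:pointwise}
\end{align}
Consequently, for every $T\ge1/\delta$,
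\begin{align}
\GReg\le\DReg\le GDH\big(330\,J\psi+\rho^{T-1/\delta}\big).\label{eq:upper}
\end{align}
\end{theorem}
{\quad\it Proof:} See Appendix~\ref{app:upper}.

\begin{remark}
Up to lags of order $2^J$, the mixture gives the iterate from $r$ probes earlier a weight of order $r^{-2}$. This heavy tail keeps the trajectory from oscillating on any time scale. A probe therefore stays close to a recent average of probes, and such an average has a small gap. The proof never uses a regularized equilibrium, and it compares two payoffs only through the time that separates them.
\end{remark}

\subsection{Restarted Descent-Ascent under a Variation Budget}

Under Assumption~\ref{ass:budget} the payoff may jump, so we bound the cumulative gap. Algorithm~\ref{alg:budget} works in windows, as in \cite{besbes}. Within a window, it repeatedly restarts descent-ascent from the mean of the last block of probes. Between probes it plays the output of the previous window. It is also uncoupled.

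\begin{algorithm}[htbp]
\caption{Descent-Ascent Restarted at Block Means}\label{alg:budget}
\begin{algorithmic}[1]
\STATE {\bf Initialization:} $\bar z=\zin\in\Z$, $m=2\lceil(T/V)^{1/7}\rceil$, $B=m^2$, $\eta=D/(GB)$.
\FOR{each window of $W=m^5$ rounds, until round $T$}
\STATE set $c_1=\zin$.
\FOR{$k=1,\ldots,B$}
\STATE set $u_{k,1}=c_k$.
\FOR{$i=1,\ldots,B$}
\STATE probe: play $u_{k,i}$, observe $g$, and set $u_{k,i+1}=\mathcal P_\Z(u_{k,i}-\eta g)$.
\STATE play $\bar z$ in the next $m-1$ rounds.
\ENDFOR
\STATE set $c_{k+1}=B^{-1}\sum_{i=1}^Bu_{k,i}$.
\ENDFOR
\STATE let $\bar z$ be the average of the $u_{k,i}$, $1\le k,i\le B$, with weights proportional to $B-i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:budget}
There is an absolute constant $C$ such that, under Assumptions~\ref{ass:basic} and~\ref{ass:budget}, Algorithm~\ref{alg:budget} satisfies
\begin{align*}
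\sum_{t=1}^T\Gap_t(z_t)\le C\,GD\,T^{5/7}V^{2/7}.
\end{align*}
\end{theorem}
{\quad\it Proof:} See Appendix~\ref{app:budget}.

\section{Lower Bounds}

In this section an algorithm may be randomized, may control both players, and may also observe $f_t(z_t)$. The hard payoffs are defined on the whole space, and the feedback consists of their partial subgradients of least norm.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following properties. Let $G,D>0$, and let $\X=\Y$ be the ball of radius $D/3$ in $\R^d$.
\begin{enumerate}
\item Let $\delta\in(0,1/2]$, $\rho\in[0,1)$ and $T_0\ge0$, and let $d$ be large enough in terms of these. For every algorithm there is a fixed payoff sequence satisfying Assumptions~\ref{ass:basic} and~\ref{ass:drift} such that, with probability at least $0.9$,
\begin{align*}
\sup_{T>T_0}\GReg\ge c_0\,GDH\psi .
\end{align*}
\item Let $T\ge2$ and $V\in[1,T]$, and let $d$ be large enough in terms of these. For every algorithm there is a fixed payoff sequence satisfying Assumptions~\ref{ass:basic} and~\ref{ass:budget} such that, with probability at least $0.9$,
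\begin{align*}
\sum_{t=1}^TS_t(z_t)\ge c_0\,GD\,T^{5/7}V^{2/7}.
\end{align*}
\end{enumerate}
\end{theorem}
{\quad\it Proof:} See Appendix~\ref{app:lower}.

For either regret, define the dimension-free minimax value
\begin{align*}
\mathcal R(\delta,\rho)\triangleq\lim_{T_0\to\infty}\ \sup_{\X,\Y}\ \inf_{\mathcal A}\ \sup_{(f_t)}\ \sup_{T>T_0}\frac{\text{regret at time }T}{GD}.
\end{align*}
Here $\mathcal A$ ranges over deterministic algorithms, and the sets, payoffs and subgradients range over those allowed by Assumptions~\ref{ass:basic} and~\ref{ass:drift}. Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\begin{align*}
c_0H\psi\le\mathcal R(\delta,\rho)\le330\,JH\psi .
\end{align*}
Up to the factor $J$, the minimax regret is thus $\delta^{1/4}H^{3/4}$ for $H\le\delta^{-1/7}$, and $\delta^{2/7}H$ for larger $H$.

\begin{remark}
The exponents have the following informal explanation. In the hard instance, changing the payoff by about $\psi$ takes $\psi/\delta$ rounds and hides the new equilibrium behind a chain of $1/\psi$ links. If no gap exceeds $h$, a round with gap $s$ uncovers $O(hs)$ links, and raising $h$ above $\sqrt\psi$ does not help. Regret $H\psi$ permits single gaps of size $H\psi$ and an average gap of size $\psi$. Keeping up with the drift then requires
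$(\psi/\delta)\,\psi\min\{H\psi,\sqrt\psi\}\gtrsim1/\psi$, which gives \eqref{eq:psi}.
\end{remark}

\section{Conclusion}

For Lipschitz convex-concave games with exact subgradient feedback, we have found the dimension-free minimax forgetting-factor regret for every forgetting factor, up to one logarithm. We have also found the minimax cumulative gap under a variation budget, up to a constant. The drift exponent is $1/4$ for tracking in every round and $2/7$ on average, and both are smaller than the exponent $1/3$ available for convex minimization.

Our algorithms need $\delta$ or $V$ as an input, and the lower bounds use high dimension. Adapting to unknown variation, deciding whether the logarithm in \eqref{eq:upper} is necessary, and finding the rates in fixed dimension are not addressed here.

\appendices

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
Antisymmetry is immediate. The points $(x,v^y)$ and $(v^x,y)$ are at distance $\|z-v\|\le D$, which gives the bound in 1). The function $\Delta_t(\cdot,v)$ is a sum of a convex $G$-Lipschitz function of $x$ and a convex $G$-Lipschitz function of $y$. Taking a maximum over $v$ then gives 2). For 3), add the inequalities
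\begin{align*}
f_t(z_t)-f_t(v^x,y_t)\le\langle g_t^x,x_t-v^x\rangle,\qquad
f_t(x_t,v^y)-f_t(z_t)\le\langle g_t^y,y_t-v^y\rangle .
\end{align*}
Part 4) follows from the definitions.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

By scaling, assume $G=D=1$. Put $\beta=m\delta$. The choices \eqref{eq:param} give
\begin{align}
J\ge2,\quad 2^{J-1}\ge\varepsilon^{-4},\quad m^2\varepsilon\le1,\quad
\eta\le J\varepsilon,\quad \beta=m^2\varepsilon^4=\eta\varepsilon^2/J,\quad \varepsilon\le2^{1/4}\psi .\label{eq:rel}
\end{align}

For $k\ge1$, let $s_k=\min\{1,k\beta\}$, $\tilde g_k=s_kg_{t_k}$ and $\tilde\Delta_k=s_k\Delta_{t_k}$. For $k\le0$, let $u_k=w_k=\zin$, $\tilde g_k=0$ and $\tilde\Delta_k=0$. By Lemma~\ref{lem:basic}, for all integers $k,l$,
\begin{align}
|\tilde\Delta_k-\tilde\Delta_l|\le3\beta|k-l|,\qquad
\tilde\Delta_k(w_k,v)\le\langle\tilde g_k,w_k-v\rangle .\label{eq:tilde}
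\end{align}
By antisymmetry, $\langle\tilde g_k-\tilde g_l,w_k-w_l\rangle\ge-3\beta|k-l|$. Since $u_k=\mathcal P_\Z(w_k-\eta\tilde g_k)$ for every integer $k$, it follows that
\begin{align}
\|u_k-u_l\|^2\le\|w_k-w_l\|^2+4\eta^2+6\eta\beta|k-l| .\label{eq:nonexp}
\end{align}

Unrolling the averages gives, for every integer $k$,
\begin{align*}
w_k=\sum_{r\ge1}p_ru_{k-r},\qquad p_r=\sum_{j=0}^J\pi_j2^{-j}(1-2^{-j})^{r-1}.
\end{align*}
The sequence $(p_r)$ is a nonincreasing probability distribution. Its mean and its tail satisfy
\begin{align}
\sum_{r\ge1}rp_r=\frac J2+1\le J,\qquad
\tau_h\triangleq\sum_{r>h}p_r\ge\frac1{16h}\quad(1\le h\le2^{J-1}).\label{eq:kernel}
\end{align}
For the tail bound, choose $j\le J$ with $2h\le2^j<4h$. Then $\tau_h\ge\pi_j(1-2^{-j})^h$, where $\pi_j\ge1/(8h)$ and $(1-2^{-j})^h\ge1/2$.

Define the increasing concave function
\begin{align*}
\omega(h)\triangleq\eta\big(11\sqrt h+20\,\varepsilon h^{1-1/J}\big),\qquad h\ge0 .
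\end{align*}

\begin{lemma}\label{lem:modulus}
For all integers $k$ and $l$, we have $\|u_k-u_l\|\le\omega(|k-l|)$.
\end{lemma}

{\it Proof:} The claim is trivial when $k,l\le0$. Fix $k\ge1$, assume the claim for all pairs of indices below $k$, and let $l=k-h$ with $h\ge1$. If $h>2^{J-1}$, then $\omega(h)\ge11\eta\varepsilon^{-2}\ge1$ and there is nothing to prove. So let $h\le2^{J-1}$.

Comparing the coefficients of each iterate shows that
\begin{align}
w_k-w_{k-h}=\sum_{r=1}^h\sum_{i\ge1}\big(p_{r+(i-1)h}-p_{r+ih}\big)\big(u_{k-r}-u_{k-r-ih}\big).\label{eq:coupling}
\end{align}
The scalar coefficients in \eqref{eq:coupling} are nonnegative and sum to $1-\tau_h$. After multiplication by $i-1$, they sum to $\tau_h$. By the induction hypothesis and concavity,
\begin{align*}
\|u_{k-r}-u_{k-r-ih}\|\le\omega(ih)\le\omega(h)+(i-1)\big(\omega(2h)-\omega(h)\big).
\end{align*}
Hence $\|w_k-w_{k-h}\|\le\omega(h)-\tau_h\sigma$, where $\sigma\triangleq2\omega(h)-\omega(2h)\in[0,\omega(h)]$. Therefore
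\begin{align}
\|w_k-w_{k-h}\|^2\le\omega(h)^2-\tau_h\sigma\,\omega(h).\label{eq:gain}
\end{align}
We have $2-2^{1-1/J}\ge1/J$ and $h^{1/J}\le2$. Dropping the cross terms in the product $\sigma\omega(h)$ and using \eqref{eq:rel}, we get
\begin{align*}
\sigma\,\omega(h)\ge\eta^2\Big(121(2-\sqrt2)h+\frac{100\,\varepsilon^2h^2}{J}\Big)\ge64\eta^2h+96\eta\beta h^2 .
\end{align*}
By \eqref{eq:kernel}, $\tau_h\sigma\omega(h)\ge4\eta^2+6\eta\beta h$. Combining \eqref{eq:gain} with \eqref{eq:nonexp} completes the induction.\hfill$\blacksquare$

\begin{lemma}\label{lem:average}
Let $0\le j\le J$, $n=2^j$, $q_i=n^{-1}(1-n^{-1})^i$ and $\bar w_k^j=\sum_{i\ge0}q_iw_{k-i}$. If $s_k=1$, then
\begin{align}
\Gap_{t_k}(\bar w_k^j)\le\frac\eta2+J\Big(\frac{11}{\sqrt n}+20\varepsilon\Big)+3\beta n .\label{eq:avg}
\end{align}
Moreover, $\|\bar u_k^j-\bar w_k^j\|\le\eta$ and $\|w_k-\bar w_k^j\|\le2\eta+\omega(n)$.
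\end{lemma}

{\it Proof:} Fix $v\in\Z$. Put $\phi_l=\|u_l-v\|^2$ and $\Phi_l=\sum_{i\ge0}q_i\phi_{l-i}$. Lemma~\ref{lem:modulus} and $D=1$ give $|\phi_l-\phi_{l'}|\le2\omega(|l-l'|)$. Since $\sum_iq_i(i+1)=n$, Jensen's inequality yields
\begin{align}
|\Phi_l-\Phi_{l-1}|=\frac{|\phi_l-\Phi_{l-1}|}{n}\le\frac{2\omega(n)}n .\label{eq:Phi}
\end{align}
The projected step, \eqref{eq:tilde} and convexity of the squared norm give
\begin{align*}
2\eta\,\tilde\Delta_l(w_l,v)\le\|w_l-v\|^2-\phi_l+\eta^2\le\sum_{r\ge1}p_r(\phi_{l-r}-\phi_l)+\eta^2 .
\end{align*}
Take $l=k-i$ and average with the weights $q_i$. By \eqref{eq:Phi} and \eqref{eq:kernel},
\begin{align*}
\sum_{i\ge0}q_i\tilde\Delta_{k-i}(w_{k-i},v)\le\frac\eta2+\frac1{2\eta}\sum_{r\ge1}p_r(\Phi_{k-r}-\Phi_k)\le\frac\eta2+\frac{J\omega(n)}{\eta n}.
\end{align*}
Replacing each $\tilde\Delta_{k-i}$ by $\tilde\Delta_k=\Delta_{t_k}$ costs at most $3\beta n$, by \eqref{eq:tilde}. Convexity in the first argument and a maximum over $v$ give \eqref{eq:avg}.

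The distance bounds follow from $\bar u_k^j=\sum_iq_iu_{k-i}$, from $\|u_l-w_l\|\le\eta$, and from $\|u_k-\bar u_k^j\|\le\sum_iq_i\omega(i)\le\omega(n)$.\hfill$\blacksquare$

We now prove the theorem. Let $t\ge1/\delta$ and $k=\lceil t/m\rceil$, so that $s_k=1$.

Suppose that $t$ is not a probe. Use Lemma~\ref{lem:average} with $j=j^*$, so that $\varepsilon^{-2}\le n<2\varepsilon^{-2}$. Then $\beta n\le2\varepsilon$. Passing from $\bar w_k^j$ to $\bar u_k^j$ costs at most $\sqrt2\eta$. Passing from round $t_k$ to round $t$ costs at most $2\beta\le2\varepsilon$. Hence
\begin{align*}
\Gap_t(z_t)\le\big(\tfrac12+31+\sqrt2\big)J\varepsilon+8\varepsilon\le37J\varepsilon .
\end{align*}

Suppose that $t$ is a probe. Choose $j\le j^*$ with $(m\varepsilon)^{-2}\le n<2(m\varepsilon)^{-2}$. The right side of \eqref{eq:avg} is then at most $35Jm\varepsilon$, and
\begin{align*}
2\eta+\omega(n)\le2J\varepsilon+11\sqrt2Jm\varepsilon+40J\varepsilon\le58Jm\varepsilon .
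\end{align*}
Thus $\Gap_t(w_k)\le(35+58\sqrt2)Jm\varepsilon\le120Jm\varepsilon$. This proves \eqref{eq:pointwise}.

The total discount weight of the probes is at most $1/(1-\rho^m)\le2H/m$, because $m\le H$. The total weight of all rounds is at most $H$. The rounds before $1/\delta$ have gap at most one and total weight at most $H\rho^{T-1/\delta}$. Therefore $\DReg\le277J\varepsilon H+H\rho^{T-1/\delta}$, and \eqref{eq:upper} follows from \eqref{eq:rel}.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:budget}}\label{app:budget}

Assume $G=D=1$, so that $\eta=1/B$. Complete the last window by setting $f_t=f_T$ for $t>T$. Fix a window. Let $\Lambda$ be the sum of $F_t^{\sup}$ over its rounds, and put $\xi=\eta+4\Lambda$. Write $\Delta$ and $\Gap$ for the functions of its first round. For every $v\in\Z$, Lemma~\ref{lem:basic} gives
\begin{align}
\|u_{k,i+1}-v\|^2\le\|u_{k,i}-v\|^2-2\eta\Delta(u_{k,i},v)+\eta\xi .\label{eq:step}
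\end{align}

Let $\sigma_k^2=B^{-1}\sum_{i=1}^B\|u_{k,i}-c_{k+1}\|^2$. Iterate \eqref{eq:step} from $u_{k,1}=c_k$, and average the resulting bounds on $\|u_{k,i}-v\|^2$ over $1\le i\le B$. This gives
\begin{align*}
\|c_{k+1}-v\|^2+\sigma_k^2\le\|c_k-v\|^2-2\eta^2\sum_{i=1}^B(B-i)\Delta(u_{k,i},v)+\xi .
\end{align*}
Summing over $k$ and dividing by $B$, we obtain
\begin{align*}
\frac1B\sum_k\sigma_k^2+2\eta^3\sum_{k,i}(B-i)\Delta(u_{k,i},v)\le\eta+\xi\le2\xi .
\end{align*}
The weights in the second sum total $1-\eta\ge1/2$. If $v$ is an NE, the terms of that sum are nonnegative. Taking first an NE and then an arbitrary $v$, we get
\begin{align}
\frac1B\sum_k\sigma_k^2\le2\xi,\qquad\Gap(\bar z)\le4\xi,\label{eq:window}
\end{align}
where $\bar z$ is the output of the window.

Next we bound the gaps of the probes in block $k$. For $1\le i\le B/2$, summing \eqref{eq:step} over $B/2$ consecutive steps gives
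\begin{align*}
\frac2B\sum_{l=i}^{i+B/2-1}\Delta(u_{k,l},v)\le2\|u_{k,i}-u_{k,i+B/2}\|+\frac\xi2 .
\end{align*}
Averaging over these $i$ yields a convex combination $\hat u$ of the block's probes, independent of $v$, with $\Gap(\hat u)\le4\sigma_k+\xi/2$. Its weights are at most $2/B$, so $\|\hat u-c_{k+1}\|\le2\sigma_k$. The mean distance of the probes from $\hat u$ is thus at most $3\sigma_k$, and their mean $\Gap$ is at most $9\sigma_k+\xi/2$.

Evaluating each probe in its own round adds at most $2\Lambda\le\xi/2$. By \eqref{eq:window} and $\xi\ge m^{-2}$, the mean gap of all probes in the window is at most $9\sqrt{2\xi}+\xi\le14m\xi$. There are $W/m$ probes, so their total gap is at most $14W\xi$.

Let $\xi'$ be the value of $\xi$ in the next window. Each round of that window in which $\bar z$ is played has gap at most $5\xi+\xi'$. The non-probe rounds of the first window contribute at most $W$. Summing over the windows gives
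\begin{align*}
\sum_{t=1}^T\Gap_t(z_t)\le W+20(T+W)\eta+80WV\le\frac{20T}{m^2}+101m^5V .
\end{align*}
The claim follows from $2(T/V)^{1/7}\le m\le4(T/V)^{1/7}$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We work with unit balls, $G=8$ and $D=3$. The general case follows by scaling. Both parts of the theorem are derived from the next statement.

\begin{proposition}\label{prop:hard}
Let $n,Q,E\ge1$ and $T_0\ge0$ be integers, and let $L\ge2$ be even. Put $c=(n+1)^{-1/2}$ and $h=Q^{-1/2}$. Divide the rounds $T_0+1,\ldots,T_0+EL$ into $E$ episodes of length $L$. For all large $d$, there is a random payoff sequence satisfying Assumption~\ref{ass:basic} and $F_t^{\sup}\le2c^2/L$ with the following property. For every algorithm, with probability at least $0.9$, each episode satisfies at least one of these conditions:
\begin{itemize}
\item[(a)] $h\le c$, and $S_t(z_t)\ge h/4$ in some round of the episode;
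\item[(b)] the mean of $S_t(z_t)$ over the episode is at least $\min\{n/(16hL),\,c^2/3\}$.
\end{itemize}
\end{proposition}

\subsection{The Game in Fixed Coordinates}

Choose $M=2^K\ge8L$ and put $N=QM$. For each episode $1\le e\le E$, the minimizer has coordinates $x_{e,i}$, $1\le i\le nN$, and the maximizer has coordinates $y_{e,k}$, $1\le k\le n+1$. The indices $(k-1)N<i\le kN$ form \emph{block} $k$. Let $\gamma>0$ be small. Throughout, $o(1)$ denotes a term that tends to zero with $\gamma$, uniformly over the rounds and the unit balls, when all other parameters are fixed.

An \emph{atom} of episode $e$ is one of the following.
\begin{itemize}
\item A pair $(e,I)$, where $I=\{(l-1)2^j+1,\ldots,l2^j\}\subseteq\{1,\ldots,nN\}$ is a dyadic interval of \emph{level} $j\in\{0,\ldots,K\}$. It lies in one block, whose index is $k(I)$.
\item The terminal atom $(e,\infty)$. It has block index $n+1$ and no level.
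\end{itemize}
Let $b=(b_\alpha)$ assign nonnegative weights to the atoms. For $k\le n$, let $a^j_{e,k}(b)$ be the total weight of the level-$j$ atoms in block $k$ of episode $e$, and put $a(b)=\sum_ja^j(b)$. For $k\le n+1$, let $v_{e,k}(b)$ be the total weight of the atoms of episode $e$ with block index at least $k$. Then $a(b)=Av(b)$, where $(Av)_{e,k}=v_{e,k}-v_{e,k+1}$ and $\|A\|\le2$. With $h_j\triangleq2^jh/M$, define the compact convex set
\begin{align*}
\mathcal B\triangleq\Big\{b\ge0:\ \sum_\alpha b_\alpha\le c,\quad\|a^j(b)\|\le h_j\ \text{ for }0\le j\le K\Big\}.
\end{align*}

In the $s$-th round of episode $e$, set $\theta_e=2c\min\{s,L-s\}/L$, and set $\theta_{e'}=0$ for $e'\ne e$. Outside the episodes, all $\theta_e$ are zero. Put $\zeta=3\gamma\sqrt N(nN+1)$. The \emph{rewards} of the atoms are
\begin{align*}
r_{(e,I)}(x)=\theta_e-\frac{\sqrt N}{|I|}\sum_{i\in I}(x_{e,i}+3\gamma i),\qquad
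r_{(e,\infty)}(x)=\theta_e-\zeta .
\end{align*}
For a vector $u$, write $P(u)=\|(u-\gamma\mathbf 1)_+\|$, and let $|u|$ be its coordinatewise absolute value. On the whole space, define
\begin{align}
\hat f_t(x,y)\triangleq\max_{b\in\mathcal B}\Big\{\sum_\alpha b_\alpha r_\alpha(x)-2P\big(|v(b)-y|\big)\Big\}+\frac72P(-x).\label{eq:hard}
\end{align}

This function is convex in $x$. It is concave in $y$, because the expression in braces is jointly concave in $(b,y)$. The part of $\sum_\alpha b_\alpha r_\alpha(x)$ that depends on $x$ is $-\langle\lambda(b),x\rangle$ for a vector $\lambda(b)\ge0$. The level-$j$ atoms contribute to $\lambda(b)$ a vector of squared norm at most
\begin{align*}
N2^{-j}\|a^j(b)\|^2\le N2^{-j}h_j^2=2^{j-K}.
\end{align*}
Hence $\|\lambda(b)\|\le(1-2^{-1/2})^{-1}<7/2$. So $\hat f_t$ is $7$-Lipschitz in $x$, $2$-Lipschitz in $y$, and $8$-Lipschitz jointly. Each $\theta_e$ changes by at most $2c/L$ per round, so $|\hat f_t-\hat f_{t-1}|\le2c^2/L$.

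Let $\hat S_t$ be the saddle gap of $\hat f_t$ on the product of the two unit balls. It is Lipschitz, with a constant that does not depend on $\gamma$.

\begin{lemma}\label{lem:gap}
Let $t$ belong to episode $e$, write $\theta=\theta_e$, and let $\|x\|,\|y\|\le1$.
\begin{enumerate}
\item Every maximizer $b^\circ$ in \eqref{eq:hard} satisfies $\|a(b^\circ)\|\le2\hat S_t(x,y)+o(1)$.
\item If $|y_{e,n+1}|<\gamma$, then $\hat S_t(x,y)\ge c\theta-o(1)$.
\end{enumerate}
\end{lemma}

{\it Proof:} Put $\nu=c(\theta-\zeta)_+=c\theta+o(1)$. If $\theta>\zeta$, let $b^*$ put weight $c$ on $(e,\infty)$. Otherwise let $b^*=0$. Then $y^*=v(b^*)$ has norm at most $c\sqrt{n+1}=1$, and
\begin{align*}
\hat f_t(x,y^*)\ge\nu+\tfrac72P(-x)\quad\text{for all }x.
\end{align*}
If every coordinate of $x^*$ is at least $\zeta/\sqrt N$, then every reward at $x^*$ is at most $\theta-\zeta$. In that case $\hat f_t(x^*,\cdot)\le\nu$. So $(x^*,y^*)$ is an NE for every such $x^*$ in the unit ball. Every nonnegative vector in the unit ball is within $o(1)$ of such an $x^*$. Therefore
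\begin{align}
\hat S_t(x,y)\ge\frac72\|x_-\|+\Gamma-o(1),\qquad
\Gamma\triangleq\nu-\min_{u\ge0,\ \|u\|\le1}\hat f_t(u,y)\ge0 .\label{eq:Gamma}
\end{align}

For 1), write $v^\circ=v(b^\circ)$ and $a^\circ=a(b^\circ)$. The maximum in \eqref{eq:hard} is nonincreasing in each coordinate of $x$. It is thus at least $\hat f_t(x_+,y)\ge\nu-\Gamma$. Evaluating it at $b^\circ$ shows that it is at most $c\theta+\frac72\|x_-\|-2\|v^\circ-y\|+o(1)$. By \eqref{eq:Gamma},
\begin{align}
2\|v^\circ-y\|\le\hat S_t(x,y)+o(1).\label{eq:vy}
\end{align}
We may assume $a^\circ\ne0$. Let $\tilde a=a^\circ/\|a^\circ\|$, and let $u$ equal $\tilde a_{e',k}/\sqrt N$ on block $k$ of each episode $e'$. Then $u\ge0$ and $\|u\|=1$. For every $b\in\mathcal B$,
\begin{align*}
\langle\lambda(b),u\rangle=\langle\tilde a,Av(b)\rangle\ge\langle\tilde a,Ay\rangle-2\|v(b)-y\| .
\end{align*}
Consequently,
\begin{align*}
\hat f_t(u,y)\le c\theta-\langle\tilde a,Ay\rangle+o(1)\le c\theta-\|a^\circ\|+2\|v^\circ-y\|+o(1).
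\end{align*}
Thus $\|a^\circ\|\le\Gamma+2\|v^\circ-y\|+o(1)$. Now use \eqref{eq:Gamma} and \eqref{eq:vy}.

For 2), let $u$ equal $\theta/\sqrt N$ on the coordinates of episode $e$ and zero elsewhere. Then $\|u\|=\theta\sqrt n\le1$. At $u$, the atom $(e,\infty)$ has reward at most $\theta\le1$, and all other atoms have nonpositive reward. The penalty $2P(|v(b)-y|)$ is at least $2(b_{(e,\infty)}-2\gamma)_+$. Hence $\hat f_t(u,y)\le2\gamma$, and \eqref{eq:Gamma} gives the claim.\hfill$\blacksquare$

\subsection{What One Query Reveals}

Let $R(e,\infty)$ be the set of all coordinates of the episodes up to $e$, with $R(0,\infty)=\emptyset$. For $0\le p\le nN$, let $R(e,p)$ consist of $R(e-1,\infty)$, the coordinates $x_{e,i}$ with $i\le p$, and the coordinates $y_{e,k}$ with $k\le\lceil p/N\rceil$.

For such a set $R$, define $\hat f_t^R$ by making two changes in \eqref{eq:hard}. First, delete the coordinates outside $R$ from both penalties. Second, allow weight only on the atoms of the episodes up to $e$ if $R=R(e,\infty)$, and only on the atoms of earlier episodes and the atoms $(e,I)$ with $I\subseteq[1,p]$ if $R=R(e,p)$. The function $\hat f_t^R$ depends only on the coordinates in $R$.

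\begin{lemma}\label{lem:local}
Let $t$ belong to episode $e$, or let $t\le T_0$ and $e=0$. Let $z=(x,y)$.
\begin{enumerate}
\item If all coordinates of $z$ outside $R(e,\infty)$ have absolute value less than $\gamma$, then $\hat f_t=\hat f_t^{R(e,\infty)}$ near $z$.
\item Let $e\ge1$, $0\le j\le K$ and $p'=p+2^{j+1}\le nN$. Suppose that all coordinates of $z$ outside $R(e,p)$ have absolute value less than $\gamma$, and that every maximizer in \eqref{eq:hard} at $z$ has $\|a(b)\|<h_j$. Then $\hat f_t=\hat f_t^{R(e,p')}$ near $z$.
\end{enumerate}
\end{lemma}

{\it Proof:} The hypotheses persist near $z$, because $\mathcal B$ is compact and the set of maximizers is upper semicontinuous. If $b$ uses only retained atoms, the deleted coordinates contribute nothing to either penalty. So it suffices to show that a maximizer $b$ puts no weight on a discarded atom.

We use two facts. Reducing a weight preserves feasibility. Also, if $|y_{e',k}|<\gamma$, then reducing the nonnegative number $v_{e',k}(b)$ cannot increase the penalty.

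An atom of a later episode has negative reward, because there $\theta_{e'}=0$ and $x_{e',i}+3\gamma i>0$. Removing its weight strictly improves the objective. This proves 1).

For 2), note that $\|a^j(b)\|\le\|a(b)\|<h_j$. A small weight can therefore be moved from any atom to any level-$j$ atom without leaving $\mathcal B$. For $i>p$, the numbers $x_{e,i}+3\gamma i$ increase strictly with $i$ and are smaller than $\zeta/\sqrt N$. Let $I_0$ be the first level-$j$ interval contained in $(p,nN]$. It ends before $p'$. Suppose that a discarded atom $\alpha$ of episode $e$ has positive weight. There are two cases.

\emph{Case 1: $\alpha$ is terminal, or it lies entirely to the right of $I_0$.} Then $(e,I_0)$ has a strictly larger reward than $\alpha$. Moving weight from $\alpha$ to $(e,I_0)$ changes $v(b)$ only by reducing coordinates $v_{e,k}$ with $k>k(I_0)\ge\lceil p/N\rceil$. For these, $|y_{e,k}|<\gamma$. So the objective strictly improves.

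\emph{Case 2: $\alpha=(e,I)$, where $I$ starts no later than the end of $I_0$ and ends after $p'$.} Then $I$ meets both $I_0$ and the next level-$j$ interval $I_1$. Being dyadic, it contains both. Its reward is the mean of the rewards of its level-$j$ subintervals. These are not all equal, since $I_0$ has a larger reward than $I_1$. Moving weight to the best subinterval leaves $v(b)$ unchanged and strictly improves the objective.

Both cases contradict the optimality of $b$.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:hard}}

Let $U_x\in\R^{d\times EnN}$ and $U_y\in\R^{d\times E(n+1)}$ be independent and uniformly distributed matrices with orthonormal columns. Put
\begin{align*}
f_t(x,y)=\hat f_t(U_x^\top x,U_y^\top y).
\end{align*}
The maps $U_x^\top$ and $U_y^\top$ send unit balls onto unit balls. Hence $S_t(z_t)=\hat S_t(\hat z_t)$, where $\hat z_t=(U_x^\top x_t,U_y^\top y_t)$. Below we abbreviate $S_t(z_t)$ to $S_t$.

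Fix the random seed of the algorithm. We run it against an auxiliary oracle that maintains a set $R$ of revealed coordinates. Before the first episode, $R$ is empty. At the start of episode $e$, the oracle sets $R=R(e,0)$. In a round that begins with $R=R(e,p)$, let $\hat z_t^R$ be $\hat z_t$ with its unrevealed coordinates replaced by zero, and put
\begin{align*}
\mu_t=\min\big\{c,\ 2\hat S_t(\hat z_t^R)+h_0/2\big\}.
\end{align*}
If $\mu_t<h$, let $j$ be the least level with $h_j>\mu_t$. If also $p+2^{j+1}\le nN$, the oracle increases $p$ by $2^{j+1}$. In all other cases it sets $R=R(e,\infty)$ for the rest of the episode, and we call the episode \emph{solved}. In every round it answers with the value and the least-norm subgradients of $\hat f_t^R(U_x^\top\cdot,U_y^\top\cdot)$, for the updated $R$.

All decisions and answers of this oracle depend only on revealed columns. Given the past, the unrevealed columns of each matrix are therefore uniformly distributed in the orthogonal complement of its revealed columns. Let $d_0$ be the total number of columns of the two matrices. Each unrevealed coordinate of $\hat z_t$ has conditional second moment at most $1/(d-d_0)$. By Chebyshev's inequality and a union bound, the following event has probability at least
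\begin{align*}
1-\frac{d_0(T_0+EL)}{(d-d_0)\gamma^2}:
\end{align*}
in every round $t\le T_0+EL$, all coordinates of $\hat z_t$ that are unrevealed at the start of the round have absolute value less than $\gamma$. We first choose $\gamma$ small enough for the estimates below. We then choose $d$ so that this probability is at least $0.9$, and we work on the event.

On this event, $\hat S_t(\hat z_t^R)=S_t+o(1)$. Also $\|a(b)\|\le c$ on $\mathcal B$. By Lemma~\ref{lem:gap}, every maximizer at $\hat z_t$ satisfies
\begin{align}
\|a(b)\|\le\mu_t\le2S_t+h_0 .\label{eq:mu}
\end{align}
By Lemma~\ref{lem:local}, every auxiliary answer then equals the true answer. So the auxiliary run coincides with the true run. Fix an episode and distinguish three cases.

\emph{The episode is never solved.} Then $y_{e,n+1}$ stays unrevealed. By Lemma~\ref{lem:gap}, the sum of $S_t$ over the episode is at least $\sum c\theta_e-o(1)=c^2L/2-o(1)\ge c^2L/3$. This gives (b).

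\emph{It is solved because $\mu_t\ge h$.} Then $c\ge h$, and \eqref{eq:mu} gives $S_t\ge(h-h_0)/2\ge h/4$. This gives (a).

\emph{It is solved because the increments of $p$ add up to more than $nN$.} By the minimality of $j$ and \eqref{eq:mu}, the increment in round $t$ is
\begin{align*}
2^{j+1}\le\max\{2,\,4\mu_t/h_0\}\le4+8MS_t/h .
\end{align*}
Since $4L\le M/2\le nN/2$, the sum of $S_t$ over the episode is at least $nNh/(16M)=n/(16h)$. This gives (b).\hfill$\blacksquare$

\subsection{Choice of the Parameters}

For part 1) of the theorem, take $n+1=\lceil1/\psi\rceil$ and $L=2\lceil c^2/(2\delta)\rceil$. Since $\delta\le\psi<1$, we have
\begin{align*}
\psi/2\le c^2\le\psi,\qquad n\ge\frac1{2\psi},\qquad L\le\frac{4\psi}\delta,\qquad F_t^{\sup}\le2\delta\le\delta GD .
\end{align*}
The bound in (b) is therefore at least $\min\{\delta/(128h\psi^2),\,\psi/6\}$.

If $H\ge\delta^{-1/7}$, then $\delta=\psi^{7/2}$. Take $Q=n$. Then $c<h\le\sqrt{2\psi}$, so (a) is impossible and (b) gives a mean gap of at least $\psi/182$.

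If $H<\delta^{-1/7}$, then $\delta=H\psi^4$ and $H\psi\le1$. Take $Q=\lceil(H\psi)^{-2}\rceil$, so that $H\psi/\sqrt2\le h\le H\psi$. Now (a) gives a round with $S_t\ge H\psi/6$, and the regret at that round is at least as large. Condition (b) gives a mean gap of at least $\psi/128$.

It remains to treat the case in which all episodes satisfy (b). Choose $E$ with $EL\ge H$, so that $\rho^{EL}\le1/2$. Then
\begin{align*}
\frac1{2EL}\sum_{T=T_0+1}^{T_0+2EL}\GReg
\ge\frac1{2EL}\sum_{t=T_0+1}^{T_0+EL}S_t\sum_{i=0}^{EL-1}\rho^i
\ge\frac{H\psi}{728}.
\end{align*}
So some $T>T_0$ has regret at least $H\psi/728$.

For part 2), put $\delta=\min\{V/T,1/2\}$ and $T_0=0$. Use the parameters above with $\delta^{2/7}$ in place of $\psi$ and with $Q=n$. Since $\delta\ge1/T$ and $c^2\le1/2$, we have $L\le2\lceil T/4\rceil\le T$. Take $E=\lfloor T/L\rfloor$. The total variation is at most $2\delta T\le VGD$. All episodes satisfy (b), so
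\begin{align*}
\sum_{t=1}^TS_t\ge\frac{EL\,\delta^{2/7}}{182}\ge\frac{T\delta^{2/7}}{364}\ge\frac{T^{5/7}V^{2/7}}{728}.
\end{align*}

In both parts, the probability is taken over $(U_x,U_y)$ and the seed of the algorithm. By Fubini's theorem, some fixed pair $(U_x,U_y)$ attains probability at least $0.9$ over the seed alone. Since $GD=24$, the theorem holds with $c_0=1/(24\cdot728)$.\hfill$\blacksquare$

\end{document}
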